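# A Sharp Noise Threshold for Approximately Sparse Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A,B$ be non-negative vectors of length $n$ such that at most $k$ entries of $A\star B$ are at least $1$ and all others are at most $\rho$. For $\rho=o(n^{-2})$, Li, Song and Zhang approximate the large entries in $\widetilde O(k)$ time, not counting the time to hash the input. We determine how much noise such a result can tolerate.

Suppose the inputs are stored sorted by value and the permitted additive error is a sufficiently small constant. Then the threshold is $\rho=n^{-1/2}$, with leading constant $1$. For fixed $\eta>0$ and $\rho\le(1-\eta)n^{-1/2}$, the $O(k)$ largest input entries and $\widetilde O(k)$ time suffice. For $\rho\ge(1+\eta)n^{-1/2}$, every randomized algorithm must read $\Omega(n^{1/4})$ entries, even if $k=1$.

From there up to $\rho=1/4$, we determine the probe complexity up to logarithmic factors. For polynomially bounded entries we do the same for sketching and communication. We also show that recovering real values exactly needs $\Omega(n)$ bits of communication for every $\rho>0$. All lower bounds are unconditional.

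## 1 Introduction

The Fast Fourier Transform (FFT) convolves two vectors of length $n$ in $O(n\log n)$ time. If the vectors are non-negative and the result has only $k$ nonzero entries, then $k\,\mathrm{polylog}(n)$ time is enough [CH02, BFN21]. Li, Song and Zhang [LSZ23] consider outputs with $k$ entries of size at least $c_1$, whose other entries are at most $c_2$ but need not vanish. We scale so that $c_1=1$, write $\rho=c_2/c_1$, and treat $k$ as an upper bound.

**Assumption 1.1 (Approximate sparsity).** We have $A,B\in\mathbb R_{\ge0}^n$, $1\le k\le n/2$ and $0<\rho\le1/4$. For $C=A\star B$, the set $H=\{x:C_x\ge1\}$ of *heavy* indices has size at most $k$, and $C_x\le\rho$ for all $x\notin H$.

Two results are stated in [LSZ23], both for $\rho=o(n^{-2})$. The first recovers the heavy entries with error $o(1)$ in $\widetilde O(k)$ time. The second recovers them exactly in $\widetilde O(k)$ time. We ask how far the noise can be raised and how far the error can be lowered.

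The inputs may be dense even when $k=1$, so these running times presuppose preprocessing. In [LSZ23], folding the inputs modulo a prime is not charged. We study one weak form of preprocessing, sorting by value. We also study arbitrary separate preprocessing of $A$ and $B$, through communication complexity.

Our results are the following.

- **A sharp threshold.** For sorted inputs and small constant error, $\widetilde O(k)$ time is possible up to $\rho=(1-\eta)/\sqrt n$. At $\rho=(1+\eta)/\sqrt n$ it is impossible. The constant $1$ is the constant in the maximum size of a Sidon set (Theorem 3.4).
- **The cost of more noise.** Above the threshold, we prove upper and lower bounds that match up to logarithmic factors for probes, sketches and interactive protocols. For $\rho\ge1000/\sqrt n$ we do the same for finding $H$ alone. In particular, no separate preprocessing into $O(\log n)$-bit words allows $\widetilde O(k)$ time when $\rho\ge n^{-1/2+\Omega(1)}$ (Theorem 3.5).
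- **The limit of error correction.** For $n^{-O(1)}\le\rho\le1/n$ and $k\le n^{0.99}$, the best error achievable with $\widetilde O(k)$ bits of deterministic communication is $\Theta(\rho^2n)$. Exact recovery needs $\Omega(n)$ bits even with randomness. Hence the second result of [LSZ23] needs an extra hypothesis, such as integrality of the heavy entries (Theorem 3.6).

Upper bounds measured in bits assume polynomially bounded entries.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the models and states the main theorems. Section 4 treats noise below the threshold. Sections 5 and 6 prove the upper and lower bounds above it. Section 7 treats error correction, and Section 8 concludes.

## 2 Related Work

**Sparse convolution.** Cole and Hariharan [CH02] gave a near-linear output-sensitive algorithm for non-negative inputs. Bringmann, Fischer and Nakos [BFN21] and Jin and Xu [JX24] removed logarithmic factors. These algorithms need exact sparsity. Fischer, Jin and Xu [FJX24] approximate the popular sums of two multisets, with error measured against the input size. Hardness in this area has often been based on the 3SUM hypothesis, which Alman and Vassilevska Williams [AV26] recently refuted. We know of no earlier unconditional bound on the noise that can be tolerated under Assumption 1.1.

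**Robust sparse recovery.** CountSketch [CCF02] controls its error by the $\ell_2$ norm of the small entries. The same idea underlies sparse Fourier transforms [HIKP12] and robust matrix multiplication [P13, BFN26]. It gives a randomized sketch of size $\widetilde O(k+\rho^2n)$ for our problem. We include this standard argument and do not claim it as new. It does not bound the number of input entries needed, and it does not locate a sharp threshold.

**Communication complexity.** Woodruff and Zhang [WZ18] study $\kappa$-approximation of the largest entry of a matrix product. They obtain $\widetilde\Theta(n^{1.5}/\kappa)$ bits for binary matrices and $\widetilde\Theta(n^2/\kappa^2)$ bits for general ones. Gopalan, Meka, Raghavendra, Singhal and Wigderson [GMRSW25] show that estimating one inner product of two probability vectors within $\varepsilon$ costs $\widetilde\Theta(\varepsilon^{-2/3})$ bits. Our two interactive bounds are convolution counterparts of these results and use similar sampling and reductions. Here we must also handle all shifts at once, and our hard instances must keep every other shift below $\rho$.

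**Sidon sets.** Erdős and Turán [ET41] proved that a Sidon set in an interval of length $n$ has at most $(1+o(1))\sqrt n$ elements. Singer's construction [S38] attains this. Lemma 4.2 extends their window-counting argument to two weighted sequences with exceptional shifts. Lemma 6.1 is a variant of their construction from squares.

## 3 Preliminary

**Notations.** We write $[n]=\{0,\dots,n-1\}$ and $C_x=\sum_iA_iB_{x-i}$. Entries outside the range of a vector are zero. We write $e_i$ for a unit vector and $\mathbf 1_X$ for the indicator vector of $X$.

The entries of $A$ in sorted order are $a_1\ge a_2\ge\cdots$, and $u$ is the *rank* of $a_u$. The vector $A^{\le K}$ keeps the entries of rank at most $K$, and $A'=A-A^{\le k}$ is the *tail*. We define $b_v$, $B^{\le K}$ and $B'$ likewise. A tilde in $\widetilde O,\widetilde\Theta$ hides factors $\mathrm{polylog}(n)$. Throughout, $n$ is sufficiently large.

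**Definition 3.1 (Tasks).** *Support recovery* asks for $H$. *$\tau$-recovery* asks for $H$ and for numbers $D_x$ with $|D_x-C_x|\le\tau$ for all $x\in H$.

**Definition 3.2 (Models).**

- *Probes.* Each vector is a list, of known length, of its nonzero entries sorted by value. Ties are in arbitrary order. A probe reveals the index and value at a chosen rank.
- *Communication.* Alice holds $A$ and Bob holds $B$. The output must be determined by the transcript and the public coins. The cost is the number of bits sent.
- *Sketches.* These are protocols in which the two players each send one message simultaneously.

Randomized algorithms must succeed with probability at least $2/3$ on every input satisfying Assumption 1.1. For upper bounds in bits we assume that all entries are at most $n^{O(1)}$. Rounding each transmitted number to $O(\log n)$ bits then changes our estimates by an arbitrarily small inverse polynomial.

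Suppose $A$ and $B$ are preprocessed separately in any way, possibly with shared randomness. An algorithm that then reads $T$ words of $O(\log n)$ bits yields a protocol of cost $O(T\log n)$. So communication lower bounds apply to all such algorithms.

**Example 3.3.** For $A=(1,1,0,0,1,0,1)$ and $B=\frac14(1,0,1,0,0,1,1)$ we get
$$C=\tfrac14(1,1,1,1,1,1,4,1,1,1,1,1,1).$$
Every product contributing to the heavy entry is as small as the noise. The threshold is the noise level at which this becomes possible for large $n$.

We now state the main theorems. In the first two, $0<\eta\le1/2$ and $0<\tau\le\eta/100$ are fixed, and hidden constants may depend on them.

**Theorem 3.4 (Sharp threshold).** *Consider $\tau$-recovery under Assumption 1.1.*

1. *If $\rho\le(1-\eta)/\sqrt n$, then $O(k)$ deterministic probes suffice, and so do $O(k\log n)$ bits of deterministic communication. A randomized algorithm in the probe model runs in $\widetilde O(k)$ time.*
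2. *If $\rho\ge(1+\eta)/\sqrt n$, then randomized algorithms need $\Omega(n^{1/4})$ probes and deterministic protocols need $\Omega(\sqrt n)$ bits. This holds even when $H=\{n-1\}$ is promised.*

**Theorem 3.5 (Complexity above the threshold).** *Under Assumption 1.1, the complexities are as follows, up to factors $\mathrm{polylog}(n)$.*

| Model | $\tau$-recovery, $\rho\ge(1+\eta)/\sqrt n$ | Support recovery, $\rho\ge1000/\sqrt n$ |
|---|---|---|
| Deterministic probes or communication | $k+\rho n$ | $k+\rho n$ |
| Randomized probes | $k+\rho n^{3/4}+\rho^2n$ | $k+\sqrt{\rho n}+\rho^2n$ |
| Randomized sketches | $k+\rho^2n$ | $k+\rho^2n$ |
| Randomized communication | $k+\min\{\rho^2n,(\rho n)^{2/3}\}$ | $k+\rho\sqrt n$ |

**Theorem 3.6 (Best possible error).** *Suppose Assumption 1.1 holds with $\rho\le1/n$.*

1. *If $\rho\ge n^{-O(1)}$, a deterministic protocol with $O(k\log n)$ bits achieves error $3\rho^2n$.*
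2. *For $0\le\tau\le\rho^2n/200$, $\tau$-recovery needs $\Omega(n)$ bits deterministically and $\Omega(\min\{n,\rho^4n^2/\tau^2\})$ bits with randomness. The latter bound is $\Omega(n)$ for $\tau=0$. Both hold even when $H=\{n-1\}$ is promised.*

We use the following known facts.

**Lemma 3.7 (Hashing, see [BFN21]).** *For distinct $x,y\in[2n]$ and a uniformly random prime $p\in[m,2m]$, we have $\Pr[x\equiv y \pmod p]=O(\log(n)/m)$.*

Call a set $S$ of integers *$g$-thin* if every $d\ne0$ has at most $g$ representations $d=s-s'$ with $s,s'\in S$. Sidon sets are the $1$-thin sets.

**Lemma 3.8 (Dense Sidon sets, [S38] and the prime number theorem).** *There is a Sidon set in $[n]$ of size $(1-o(1))\sqrt n$.*

**Lemma 3.9 (Communication lower bounds).** *The following hold for randomized protocols.*

- *Disjointness on $N$ elements needs $\Omega(N)$ bits [KS92].*
- *Indexing needs $\Omega(N)$ bits [KNR99]. Here the holder of $N$ bits sends one message, from which the other player must recover a bit of her choice.*
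- *For $1\le G<M/2$, deciding whether two $M$-bit strings have Hamming distance at most $M/2-G$ or more than $M/2+G$ needs $\Omega(\min\{M,M^2/G^2\})$ bits [CR12, Proposition 4.4].*

**Lemma 3.10 (Chernoff bounds).** *If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\mu$.*

## 4 Recovery below the threshold

In this section we show that small input entries contribute almost nothing to a heavy entry. The first lemma turns the promise on the output into bounds on the inputs.

**Lemma 4.1 (Tail bounds).** *Under Assumption 1.1 the following hold, also with $A$ and $B$ exchanged.*

1. $a_1b_{k+1}\le\rho$.
2. $\|A\|_1\|B'\|_1\le2\rho n$ *and* $\|A\|_2^2\|B'\|_2^2\le2\rho^2n$.
3. *If $v\ge2k$, then $uv\,a_ub_v\le4\rho n$ for all $u$.*
4. *For $K>k$, every entry of $C-A^{\le K}\star B^{\le K}$ lies in $[0,\,4\rho n/(K-k)]$.*

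*Proof.* For each $i$, at most $k$ indices $j$ satisfy $i+j\in H$. Applying this to the index of $a_1$ gives Part 1. It also gives, for $r\in\{1,2\}$,
$$\|A\|_r^r\,\|B'\|_r^r\le\sum_iA_i^r\sum_{j:\,i+j\notin H}B_j^r\le\sum_{x\notin H}C_x^r\le2n\rho^r,$$
where the second step uses non-negativity. This is Part 2.

Part 3 follows from $ua_u\le\|A\|_1$ and $vb_v\le2(v-k)b_v\le2\|B'\|_1$.

For Part 4, the omitted products at any one index sum to at most $\|A\|_1b_{K+1}+\|B\|_1a_{K+1}$. Now use $b_{K+1}\le\|B'\|_1/(K-k)$, its analogue for $A$, and Part 2. ∎

Part 2 gives $(A'\star B')_x\le\rho\sqrt{2n}$. The next lemma removes the factor $\sqrt2$, which is what makes the threshold sharp.

**Lemma 4.2 (Weighted Erdős–Turán inequality).** *Under Assumption 1.1, for every $x$ and every $0<\eta\le1$,*
$$(A'\star B')_x\le\rho\sqrt{(1+\eta)n}+4k\rho/\eta .$$

*Proof.* Let $F_i=\sqrt{A'_iB'_{x-i}}$, $\sigma=\sum_iF_i$ and $t=\sum_iF_i^2=(A'\star B')_x$. Lemma 4.1 gives $F_i^2\le\rho$, so $t^2\le\rho\sigma^2$.

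The autocorrelation of $F$ satisfies
$$R(d):=\sum_iF_iF_{i+d}=\sum_i\sqrt{A'_{i+d}B'_{x-i}}\,\sqrt{A'_iB'_{x-i-d}}\le\sqrt{C_{x+d}\,C_{x-d}},$$
where the second step regroups the four factors and the last is Cauchy–Schwarz. Thus $R(d)\le\rho$ for all but at most $2k$ values of $d$. For every $d$ we have $R(d)\le R(0)=t$.

Let $\ell=\lceil\eta n\rceil$ and $W_y=\sum_{y\le i<y+\ell}F_i$. At most $n+\ell-1\le(1+\eta)n$ of these window sums are nonzero, and they add up to $\ell\sigma$. By Cauchy–Schwarz,
$$\frac{\ell^2\sigma^2}{(1+\eta)n}\le\sum_yW_y^2=\sum_{|d|<\ell}(\ell-|d|)R(d)\le\ell^2\rho+2k\ell t .$$
Therefore $t^2\le\rho\sigma^2\le(1+\eta)\rho^2n+(4k\rho/\eta)\,t$. Solving for $t$ proves the lemma. ∎

**Theorem 4.3 (The largest entries suffice).** *Suppose Assumption 1.1 holds, $0<\tau\le\eta\le1/2$ and $\rho\le(1-\eta)/\sqrt n$. Let $K=k+\lceil128k/(\eta\tau^3)\rceil$ and $E=A^{\le K}\star B^{\le K}$. Then $C_x-\tau\le E_x\le C_x$ for all $x\in H$.*

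*Proof.* Let $\gamma=\eta\tau^2/32$.

**Case 1: $k\rho\ge\gamma$.** Then $\rho n\le1/\rho\le k/\gamma$. Since $K-k\ge4k/(\gamma\tau)$, Part 4 of Lemma 4.1 bounds the error by $\tau$.

**Case 2: $k\rho<\gamma$.** Fix $x\in H$ and write $C_x=h+\mu+t$, where $h=(A^{\le k}\star B^{\le k})_x$ and $t=(A'\star B')_x$. The remainder $\mu$ consists of at most $2k$ products, each at most $\rho$. So $\mu\le2\gamma\le\tau/2$.

Lemma 4.2 gives
$$t\le(1-\eta)\sqrt{1+\eta}+4\gamma/\eta\le1-\eta/2+4\gamma/\eta.$$
Since $C_x\ge1$, we obtain $h\ge\eta/2-6\gamma/\eta\ge\eta/4$. As $h\le ka_1b_1$, this forces $a_1b_1\ge\eta/(4k)$.

One large product makes all products of tail entries small:
$$a_{k+1}b_{k+1}=\frac{(a_1b_{k+1})(a_{k+1}b_1)}{a_1b_1}\le\frac{4k\rho^2}{\eta}.$$
We can now bound $t$ a second time:
$$t\le\sqrt{a_{k+1}b_{k+1}}\sum_i\sqrt{A'_iB'_{x-i}}\le\sqrt{\frac{4k\rho^2}{\eta}\cdot2\rho n}\le\sqrt{\frac{8\gamma}{\eta}}=\frac\tau2 .$$
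The second step uses Cauchy–Schwarz and Part 2 of Lemma 4.1. The third uses $k\rho<\gamma$ and $\rho^2n\le1$. Hence $E_x\ge h\ge C_x-\tau$. ∎

It remains to find the large entries of $E$ quickly. For a modulus $q$, let $V^q_b=\sum_{y\equiv b\ (\mathrm{mod}\ q)}E_y$. Folding the truncated inputs and applying the FFT computes $V^q$ in $O(K+q\log q)$ arithmetic operations. Algorithm 1 combines prime hashing with the Count-Min estimator [CM05].

> **Algorithm 1** (Recovery below the threshold).
>
> 1. Read $A^{\le K}$ and $B^{\le K}$. Let $m=\Theta(K\log(n)/\tau)$, and let $\mathcal Q$ consist of the first $\lceil\log_2(2n)\rceil$ primes.
> 2. Draw $L=\lceil\log_2(2n^2)\rceil$ independent random primes $p\in[m,2m]$. For each, compute $V^p$ and all $V^{pq}$ with $q\in\mathcal Q$.
> 3. For each drawn $p$ and each $b\in[p]$, do the following. For $q\in\mathcal Q$, let $b_q$ maximize $V^{pq}$ among the indices congruent to $b$ modulo $p$. If some $x\in[2n-1]$ satisfies $x\equiv b_q\pmod q$ for all $q\in\mathcal Q$, make it a candidate.
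> 4. For each candidate $x$, let $D_x=\min_pV^p_{x\bmod p}$. Output $(x,D_x)$ if $D_x\ge2/5$.

**Theorem 4.4.** *In the setting of Theorem 4.3 with $\tau\le1/10$, Algorithm 1 solves $\tau$-recovery with probability at least $1-1/n$. It uses $k\cdot\mathrm{poly}(\log n,1/\tau)$ arithmetic operations.*

*Proof.* The vector $E$ has at most $\min\{K^2,2n\}\le K\sqrt{2n}$ nonzero entries. Hence
$$\sum_{y\notin H}E_y\le\rho K\sqrt{2n}\le2K.$$

Call $p$ *good* for $x$ if $V^p_{x\bmod p}\le E_x+\tau$. By Lemma 3.7, $x$ collides with another heavy index with probability $O(k\log(n)/m)$. By Markov's inequality, the remaining colliding mass exceeds $\tau$ with probability $O(K\log(n)/(m\tau))$. For a suitable constant in $m$, a prime is therefore good with probability at least $1/2$. So with probability at least $1-1/n$, every $x\in[2n-1]$ has a good prime among those drawn.

In that event $E_x\le D_x\le E_x+\tau$ for all candidates. Thus $D_x<2/5$ outside $H$, and $|D_x-C_x|\le\tau$ on $H$.

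Let $p$ be good for $x\in H$, and let $b=x\bmod p$. The class of $x$ modulo $pq$ has mass at least $1-\tau$, while its competitors in Step 3 have mass at most $\tau$. So $b_q\equiv x\pmod q$ for all $q\in\mathcal Q$. Chinese remaindering then makes $x$ a candidate.

All steps take $m\cdot\mathrm{polylog}(n)$ operations. ∎

For fixed $\eta$, the choice $\tau=1/\log n$ gives error $o(1)$ in $\widetilde O(k)$ time, with more logarithmic factors than in [LSZ23]. On unsorted inputs, Step 1 is a linear-time selection.

## 5 Recovery above the threshold

Above the threshold the tails matter, and we sample them. Fix an integer $Q\ge2k$. Independently keep the entry of rank $u$ with probability $\pi_u=\min\{1,Q/u\}$, and divide it by $\pi_u$ if kept. Call the resulting values $\hat a_u$ and $\hat b_v$. In expectation $O(Q\log n)$ entries are kept.

Let $\mathcal M_x$ be the set of rank pairs $(u,v)$ whose indices add up to $x$. Define
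$$\hat C_x=\sum_{\mathcal M_x}\hat a_u\hat b_v,\qquad P_x=\sum_{\mathcal M_x,\ u\le v}\hat a_ub_v,\qquad P'_x=\sum_{\mathcal M_x,\ u>v}a_u\hat b_v .$$
Then $\mathbb E\hat C_x=\mathbb EP_x+\mathbb EP'_x=C_x$.

**Lemma 5.1 (Variance bounds).** *Under Assumption 1.1,*
$$\operatorname{Var}\hat C_x\le\frac{8\rho^2n}{Q}+\frac{4\rho n}{Q^2}\min\{\rho\sqrt{2n},\,C_x\},$$
$$\operatorname{Var}P_x,\ \operatorname{Var}P'_x\le\min\Big\{\frac{8\rho^2n^2}{Q^3},\ \frac{2\rho\sqrt n}{Q}\,C_x\Big\}.$$

*Proof.* The set $\mathcal M_x$ is a matching, so the terms of each sum are independent. We use Lemma 4.1 throughout.

In $\hat C_x$, pairs with $u,v\le Q$ contribute no variance. A pair with $u\le Q<v$ contributes at most $a_u^2\,vb_v^2/Q\le2a_u^2\|B'\|_2^2/Q$. These contributions total at most $4\rho^2n/Q$, and the same holds for $v\le Q<u$.

A pair with $u,v>Q$ contributes at most $uv(a_ub_v)^2/Q^2\le4\rho n\,a_ub_v/Q^2$. The sum of $a_ub_v$ over such pairs is at most $C_x$. It is also at most $\|A\|_2\|B'\|_2\le\rho\sqrt{2n}$. This proves the first bound.

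In $P_x$, only pairs with $Q<u\le v$ contribute, each at most $u(a_ub_v)^2/Q$. They satisfy $a_ub_v\le\min\{\rho,4\rho n/u^2\}$. Hence
$$\operatorname{Var}P_x\le\frac{16\rho^2n^2}{Q}\sum_{u>Q}u^{-3}\le\frac{8\rho^2n^2}{Q^3}.$$
Also $ua_ub_v\le\min\{\rho u,4\rho n/u\}\le2\rho\sqrt n$, which gives the other estimate. The argument for $P'_x$ is symmetric. ∎

**Theorem 5.2.** *The upper bounds in Theorem 3.5 hold.*

*Proof.* Set the tolerance $\theta_x=\tau/4$ for $\tau$-recovery and $\theta_x=\max\{1,C_x\}/20$ for support recovery. Given estimates of all $C_x$ within $\theta_x$, comparing them with $2/5$ identifies $H$.

An estimator that is within $\theta_x$ with probability $3/4$ is enough, because the median of $O(\log n)$ copies is then accurate for all $x$ with high probability. For an unbiased estimator, variance at most $\theta_x^2/4$ is enough. Expected costs become worst-case costs by stopping at a constant multiple of the expectation.

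**Deterministic algorithms.** Read or send the $K=k+O(\rho n/\tau)$ largest entries of each vector, and apply Part 4 of Lemma 4.1.

**Randomized probes.** Use $\hat C_x$. By Lemma 5.1, $Q=O(k+\rho n^{3/4}+\rho^2n)$ suffices for $\tau$-recovery. For support recovery, $Q=O(k+\sqrt{\rho n}+\rho^2n)$ suffices.

**Sketches.** Draw a random prime $p\in[m,2m]$ and an independent uniform $2n$-th root of unity $\omega$. The players send $(A_i\omega^i)_i$ and $(B_j\omega^j)_j$ folded modulo $p$. Take entry $x\bmod p$ of the cyclic convolution of the messages and multiply it by $\omega^{-x}$. The result is
$$C_x+\sum_{y\ne x,\ y\equiv x\ (\mathrm{mod}\ p)}C_y\,\omega^{y-x}.$$
The sum contains a heavy index with probability $O(k\log(n)/m)$. By orthogonality, its other terms together have second moment $O(\rho^2n\log(n)/m)$. So the real part is a sufficient estimator for $m=O((k+\rho^2n)\log n)$.

**Interactive protocols.** The players exchange samples, so Bob can compute $P_x$ and Alice can compute $P'_x$. Take $Q=O(k+(\rho n)^{2/3})$ for $\tau$-recovery and $Q=O(k+\rho\sqrt n)$ for support recovery. By Lemma 5.1, after taking medians the players know $\mathbb EP_x$ and $\mathbb EP'_x$, respectively, within $\theta_x$.

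For $x\notin H$ both estimates are at most $0.3$. For $x\in H$ one of them is at least $0.45\,C_x$. Each player announces the at most $k$ indices whose estimate is at least $2/5$, and the union is $H$. They then announce their estimates on $H$ and add them.

For $\tau$-recovery, the players use the sketch instead when it is cheaper. ∎

## 6 Lower bounds above the threshold

Our hard instances place a comparison of two strings at one output index. Thin sets keep all other indices below $\rho$.

**Lemma 6.1 (Thin sets).** *For every integer $m$ with $\sqrt n\le m\le n/4$, there is a $(33m^2/n)$-thin set of size $m$ in $[n]$.*

*Proof.* Choose an odd prime $p\in[m,2m]$, and let $L=\lfloor n/(2p)\rfloor\ge n/(4p)$. For $j\in[m]$ put
$$r_j=j^2\bmod p,\qquad s_j=2Lj+\lfloor Lr_j/p\rfloor .$$
These are distinct elements of $[n]$.

Suppose $s_j-s_{j'}=d\ne0$. Then $d=2Lh+f$ with $h=j-j'\ne0$ and $|f|<L$, so $d$ determines $h$ and $f$. Since $|L(r_j-r_{j'})/p-f|<1$, the integer $r_j-r_{j'}$ has at most $2p/L+1\le33m^2/n$ possible values. Each value determines $j'$, because $r_j-r_{j'}\equiv2hj'+h^2\pmod p$. ∎

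**Definition 6.2 (Hard instances).** Let $S\subseteq[n]$ be $g$-thin and let $w=\rho/g$. For $X,Y\subseteq S$ put
$$A=\mathbf 1_X,\qquad B=w\,\mathbf 1_{n-1-Y}.\tag{1}$$
Then $C_{n-1}=w|X\cap Y|$, and every other entry of $C$ is at most $wg=\rho$.

Reserve a set $Z\subseteq S$ of size $\lceil1/w\rceil$. From the rest, form $M=\lfloor(|S|-|Z|)/2\rfloor$ disjoint pairs $\{s_{j,0},s_{j,1}\}$. For $\alpha,\beta\in\{0,1\}^M$, let $\mathrm{ag}(\alpha,\beta)$ be the number of positions where they agree.

- The *bare* instance has $X=\{s_{j,\alpha_j}\}_j$ and $Y=\{s_{j,\beta_j}\}_j$. Here $C_{n-1}=w\cdot\mathrm{ag}(\alpha,\beta)$. It satisfies Assumption 1.1 if this value is $0$ or at least $1$.
- The *padded* instance adds $Z$ to both sets. It always satisfies Assumption 1.1, with $H=\{n-1\}$. On it, $\tau$-recovery determines $\mathrm{ag}(\alpha,\beta)$ within $\Delta=\tau/w$.

We use two choices of $S$.

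**(S1)** For $\rho\ge(1+\eta)/\sqrt n$, take a Sidon set of size $(1-o(1))\sqrt n$, and at most $\sqrt n$. Then $w=\rho$ and $|Z|\le(1-2\eta/3)\sqrt n+1$. Hence $M\ge\eta\sqrt n/4$ and $wM\ge\eta\rho\sqrt n/4\ge\eta/4$.

**(S2)** For $\sqrt n\le m\le\rho n/500$, take the set of Lemma 6.1. Then $w=\rho n/(33m^2)\ge15/m$. Hence $M\ge m/3$ and $wM\ge\rho n/(99m)\ge5$. Unless stated otherwise we take $m=\lfloor\rho n/500\rfloor$, which is allowed when $\rho\ge1000/\sqrt n$.

In both cases $\tau\le\eta/100$ gives $\Delta\le M/25$. In the next three lemmas, $\rho$ lies in the range given for each task in Theorem 3.5.

**Lemma 6.3 (Deterministic protocols).** *Both tasks need $\Omega(\rho n)$ bits deterministically.*

*Proof.* By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ strings in $\{0,1\}^M$ with pairwise distance at least $M/4$. Write $\bar\alpha$ for the complement of $\alpha$. For distinct strings $\alpha,\beta$ in this family,
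$$\mathrm{ag}(\alpha,\bar\alpha)=0,\qquad \mathrm{ag}(\alpha,\bar\beta)\ge M/4 .$$

The inputs $(\alpha,\bar\alpha)$ and $(\alpha,\bar\beta)$ have no common correct output. For $\rho\ge1000/\sqrt n$, use bare instances with (S2), where $C_{n-1}$ is $0$ in one case and at least $5/4$ in the other. For $\tau$-recovery with smaller $\rho$, use padded instances with (S1) and the inequality $M/4>2\Delta$.

If $(\alpha,\bar\alpha)$ and $(\beta,\bar\beta)$ had the same transcript, then $(\alpha,\bar\beta)$ would share it. So there are $2^{\Omega(M)}$ transcripts. In both cases $M=\Omega(\rho n)$. ∎

**Lemma 6.4 (Randomized protocols).** *Support recovery needs $\Omega(\rho\sqrt n)$ bits, and $\tau$-recovery needs $\Omega(\min\{\rho^2n,(\rho n)^{2/3}\})$ bits.*

*Proof.* Cut a dense Sidon set into $\Omega(\rho\sqrt n)$ blocks of size $\lceil1/\rho\rceil$. In (1), let $X$ and $Y$ be unions of blocks. Then $C_{n-1}\ge1$ if they share a block, and $C_{n-1}=0$ otherwise. So support recovery solves disjointness.

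On padded instances, $\tau$-recovery solves the Hamming distance problem of Lemma 3.9 with $G=\lceil\Delta\rceil\le1/w$. It therefore needs $\Omega(\min\{M,(wM)^2\})$ bits. If $\rho\le n^{-1/4}$, then (S1) makes this $\Omega(\rho^2n)$. If $\rho>n^{-1/4}$, then (S2) with $m=\lceil(\rho n)^{2/3}\rceil$ makes it $\Omega((\rho n)^{2/3})$. ∎

**Lemma 6.5 (Randomized probes).** *Support recovery needs $\Omega(\sqrt{\rho n})$ probes. If $\rho\le n^{-1/4}$, then $\tau$-recovery needs $\Omega(\rho n^{3/4})$ probes.*

*Proof.* In each list put the entries from $Z$ first, if present. Put the other $M$ entries in uniformly random order, independently for the two lists.

Consider an algorithm making at most $q$ probes. We may assume $q\le M$, since otherwise the claimed bounds hold. At every moment the unseen entries are in uniformly random order. So the algorithm can be simulated from the first $q$ shuffled entries of each list.

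This *view* reveals $\alpha$ on a random ordered set $I$ and $\beta$ on an independent random ordered set $J$. Both have size $q$ and are independent of $(\alpha,\beta)$. We have $\mathbb E|I\cap J|=q^2/M$.

**Support recovery.** Use bare instances with (S2). Let $\alpha$ be uniform, and let either $\beta=\alpha$ or $\beta=\bar\alpha$. The two cases have different sets $H$. Conditioned on $I\cap J=\emptyset$, their views have the same distribution. Hence $q^2/M\ge1/3$, so $q=\Omega(\sqrt{\rho n})$.

**$\tau$-recovery.** Use padded instances with (S1), and put $\lambda=4(\Delta+3\sqrt M)/M<1$. Let $\alpha$ be uniform. Independently for each $j$, let $\beta_j=\alpha_j$ with probability $1/2$ in the first case and $(1+\lambda)/2$ in the second.

The two means of $\mathrm{ag}(\alpha,\beta)$ differ by $2\Delta+6\sqrt M$. By Chebyshev's inequality, a deviation of at least $3\sqrt M$ from the mean has probability at most $1/36$. So the algorithm identifies the case with probability at least $23/36$. The two views must therefore have total variation distance at least $1/4$.

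Given $I$ and $J$, the positions are independent, and their distributions differ only on $I\cap J$. Each position there contributes at most $\lambda^2$ to the Kullback–Leibler divergence of the second view from the first. Pinsker's inequality gives $\lambda^2q^2/M\ge1/8$.

Finally, $\Delta\le1/\rho$ and $\sqrt M\le n^{1/4}\le1/\rho$, so $\lambda\le16/(\rho M)$. Hence $q=\Omega(\rho M^{3/2})=\Omega(\rho n^{3/4})$. ∎

The last bound uses inputs with very different support sizes.

**Lemma 6.6 (Unbalanced instances).** *Let $r=16\log_2(n)/\rho$ and $N=\lfloor\rho n/(24r)\rfloor$, and suppose $N\ge2$. Then randomized support recovery needs $\Omega(N)=\Omega(\rho^2n/\log n)$ probes, and sketches need as many bits.*

*Proof.* Independently assign each $y\in[n]$ to at most one of the sets $S_1,\dots,S_N$, choosing each with probability $r/n$. Let $U$ be their union, so $\Pr[y\in U]\le\rho/24$.

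Fix $i$ and $d\ne0$. The pairs $(y,y-d)$ in $[n]^2$ form disjoint paths, so they split into two matchings. Within one matching, the events "$y\in S_i$ and $y-d\in U$" are independent. Their expected number is at most $\rho r/24$. By Lemma 3.10, the number reaches $\rho r/4$ with probability at most $n^{-4}$. Also $\Pr[|S_i|<r/2]\le e^{-r/8}\le n^{-8}$.

By a union bound, we can fix sets such that
$$|S_i|\ge r/2\quad\text{and}\quad|S_i\cap(U+d)|\le\rho r/2\qquad\text{for all } i\text{ and all } d\ne0 .$$
For $Y\subseteq U$, let $A=\mathbf 1_{S_i}$ and $B=(2/r)\mathbf 1_{n-1-Y}$. All entries other than $C_{n-1}$ are at most $\rho$. Moreover $C_{n-1}\ge1$ if $S_i\subseteq Y$, and $C_{n-1}=0$ if $S_i\cap Y=\emptyset$.

**Sketches.** Bob encodes $\beta\in\{0,1\}^N$ as $Y=\bigcup_{j:\beta_j=1}S_j$. From his message, Alice can recover any chosen $\beta_i$. This solves indexing.

**Probes.** Let $S_i$ be the smallest of the sets, and let $Y=U\setminus S_i$. The list of $B$ contains $N-1$ disjoint blocks of length $|S_i|$. Overwriting any one block with the indices $n-1-S_i$ gives a valid instance with a different answer. On the original instance, the algorithm must therefore probe each block with probability at least $1/3$. ∎

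*Proof of Theorem 3.5.* The upper bounds are Theorem 5.2.

For the lower bound $\Omega(k)$, take $A=e_0$ and $B=\sum_{j\in[k]}e_{2j+\beta_j}$, listed in order of $j$. The set $H$ determines $\beta\in\{0,1\}^k$, and each probe reveals only one bit of $\beta$. So $\Omega(k)$ probes or bits are needed. This also covers the case $N<2$ of Lemma 6.6, where $\rho^2n=O(\log n)$.

The other terms come from Lemmas 6.3–6.6, since lower bounds for support recovery also apply to $\tau$-recovery. Lemma 6.3 transfers to deterministic probes with a loss of $O(\log n)$. When $\rho>n^{-1/4}$, the term $\rho n^{3/4}$ is dominated by $\rho^2n$. ∎

*Proof of Theorem 3.4.* By Theorem 4.3, outputting the entries of $E$ that are at least $2/5$ solves $\tau$-recovery. Applying that theorem with $\tau/2$ leaves room for rounding in the protocol. Theorem 4.4 gives the running time.

Part 2 follows from Lemmas 6.3 and 6.5 at $\rho=(1+\eta)/\sqrt n$. There both use padded instances, which remain valid for every larger $\rho$. ∎

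## 7 The limit of error correction

We now turn to very small noise, including the range considered in [LSZ23].

*Proof of Theorem 3.6.* **Part 1.** The players exchange $A^{\le k}$ and $B^{\le k}$. By Cauchy–Schwarz and Lemma 4.1, each entry of $A^{\le k}\star B^{\le k}$ differs from that of $C$ by at most
$$\|A\|_2\|B'\|_2+\|A'\|_2\|B\|_2\le2\rho\sqrt{2n}=o(1).$$
This identifies $H$. For each $x\in H$, Alice sends $(A'\star B^{\le k})_x$ and Bob sends $(A^{\le k}\star B')_x$.

Only $(A'\star B')_x$ is still missing. If $H\ne\emptyset$, then $\|A\|_2\|B\|_2\ge1$, so
$$(A'\star B')_x\le\|A'\|_2\|B'\|_2\le(\|A\|_2\|B'\|_2)(\|A'\|_2\|B\|_2)\le2\rho^2n .$$
Since $\rho\ge n^{-O(1)}$, rounding to $O(\log n)$ bits adds at most $\rho^2n$.

**Part 2.** Let $\varepsilon=\rho/3$ and $M=\lfloor(n-1)/2\rfloor$. For $\alpha,\beta\in\{0,1\}^M$ put
$$A=e_0+\varepsilon\sum_{j=1}^Me_{2j-\alpha_j},\qquad B=e_{n-1}+\varepsilon\sum_{j=1}^Me_{n-1-2j+\beta_j}.$$
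Then $C_{n-1}=1+\varepsilon^2\,\mathrm{ag}(\alpha,\beta)$. Every other entry is at most $2\varepsilon+\varepsilon^2M\le\rho$.

So $\tau$-recovery determines $\mathrm{ag}(\alpha,\beta)$ within $\Delta=9\tau/\rho^2<M/8$. The argument of Lemma 6.3 gives the deterministic bound. Lemma 3.9 with $G=\max\{1,\lceil\Delta\rceil\}$ gives the randomized bound. ∎

These instances remain valid for larger $\rho$, so exact recovery needs $\Omega(n)$ bits at every positive noise level.

**Remark 7.1.** Theorem 5.1 of [LSZ23] asserts exact recovery for real inputs. Its algorithm sees only folded copies of $A$, $B$, $(iA_i)_i$ and $(iB_i)_i$.

On the instances above with $\rho=n^{-3}$, every folded entry can be written exactly with $O(\log n)$ bits. For constant $k$, the theorem would thus give an exact protocol with $\mathrm{polylog}(n)$ bits, contradicting Theorem 3.6. Requiring exactly $k$ heavy entries does not help, since $A$ can be replaced by $k$ copies spaced $2n$ apart.

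If the heavy entries are promised to be integers, exact recovery follows by rounding an approximation.

## 8 Conclusion

For sorted inputs and small constant error, $\widetilde O(k)$-time recovery extends from noise $o(n^{-2})$ to $(1-\eta)n^{-1/2}$, and it fails at $(1+\eta)n^{-1/2}$. Arbitrary separate preprocessing into $O(\log n)$-bit words can raise this limit by at most a polylogarithmic factor. Above the threshold, Theorem 3.5 gives the cost in each model up to logarithmic factors.

Two questions remain open. For support recovery alone, we locate the threshold only within a constant factor. Also, our lower bounds concern access to the input. They do not settle the running time of algorithms that may first read both vectors in full.
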